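# Data Reuse Decides Whether More Communication Increases the Generalization Error of Federated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ clients with $n$ samples each spend a fixed computation budget over $R$ rounds of model averaging. Earlier upper bounds suggest that the generalization error grows with $R$, and that an intermediate $R$ may minimize the population risk. We study the error itself, for linear and kernel least squares, and show that the direction depends on how the data are assigned to the rounds. If clients reuse their data, the in-sample generalization error is non-decreasing in $R$ for every design. With one SGD pass over homogeneous data it is constant. If homogeneous data are split among the rounds and each part is fitted to convergence, subdividing the rounds can only lower it. For Gaussian inputs with eigenvalues $j^{-\alpha}$ and converged local training, we determine the true generalization error with its leading constant. It scales as $R^{1/\alpha}/K$ under reuse and as $R^{1/\alpha-1}/K$ under splitting. Matching bounds on the population risk show that an explicit intermediate $R$ beats both extremes by polynomial factors.

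## I. Introduction and Problem Setup

Client $k\in[K]$ holds $n$ samples $z=(x,y)$ drawn from a distribution $\mu_k$, and all $N=nK$ samples are independent. Inputs lie in a separable Hilbert space, so kernel methods are included. The loss is $\ell(z,w)=(y-\langle x,w\rangle)^2$. The server starts from $0$. In each of $R$ rounds, every client trains from the current server model, and the server averages the results. The final model is $\overline W$.

Let $(X,y)$ be a block of $m$ samples, where $Xw=(\langle x_i,w\rangle)_{i\le m}$, and put $H=X^*X/m$. Training on this block for time $u$ maps a model $v$ to
$$v+\psi_u(H)X^*(y-Xv)/m,\qquad \psi_u(h)=\frac{1-a_u(h)}{h}. \tag{1}$$
The function $a_u$ specifies the local solver:

- gradient descent with step size $\eta$ has $a_u(h)=(1-\eta h)^{u/\eta}$;
- gradient flow has $a_u(h)=e^{-uh}$;
- the proximal step has $a_u(h)=(1+uh)^{-1}$.

Training to convergence is the case $u=\infty$, with $a_\infty(h)=\mathbf 1\{h=0\}$.

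Each client has a total training time $t\in(0,\infty]$ that does not depend on $R$. We compare three protocols. In the last two, $R$ divides $n$.

- **Reuse.** Every round applies (1) with $u=t/R$ to all $m=n$ local samples, as in federated averaging [4].
- **Split.** Every round applies (1) with $u=t/R$ to a new block of $m=n/R$ samples, as in [2].
- **One pass.** Every round takes one step $w\leftarrow w+\eta(y-\langle x,w\rangle)x$ on each of $n/R$ new samples. This is the FL-SGD algorithm of [1] with a constant step size.

Let $\mathcal L$ be the population risk averaged over the clients, and let $\hat{\mathcal L}$ be the empirical risk on all $N$ samples. The expected generalization error is
$$\operatorname{gen}(R)=\mathbb E\big[\mathcal L(\overline W)-\hat{\mathcal L}(\overline W)\big].$$
Its in-sample version $\operatorname{gen}^\circ(R)$ replaces $\mathcal L$ by the risk on fresh labels drawn at the training inputs, with the expectation taken first conditionally on the inputs. This is the generalization error of the fixed-design problem.

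Chor, Sefidgaran and Zaidi [1] raised the following problem.

*With the data and the computation held fixed, in which direction does the generalization error move with $R$, and by how much?*

On the evidence of an upper bound and an experiment, they proposed that it increases, and that $R$ could be tuned to reduce the population risk. An increasing upper bound cannot establish either statement.

### A. Main Contributions

Theorem 1 gives the direction of $\operatorname{gen}^\circ$ in all three protocols, for all $n$ and $K$ and without assuming a linear model. The proposed increase holds under Reuse. With one pass, it occurs exactly when the clients' input covariances differ. Under Split with homogeneous data it is reversed: exactly when converged rounds are subdivided, and up to a factor $3$ in general.

Theorem 2 treats the true error $\operatorname{gen}$ and the population risk for Gaussian inputs with a power-law spectrum. Its bounds are two-sided and have no logarithmic factors. They give a closed-form law in $R$ (Corollary 1) and an optimal number of rounds (Corollary 2).

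All results concern the squared loss. Section III shows that the monotonicity of $\operatorname{gen}^\circ$ does not pass to $\operatorname{gen}$ without further hypotheses.

### B. Related Works

Barnes, Dytso and Poor [5] showed that one round of averaging reduces the generalization error for Bregman losses. Multi-round upper bounds appear in [1], [2], [6], [7], and for Markovian data in [3]. The experiments of [2] show a population risk that turns upward at large $R$. We know of no earlier monotonicity theorem or sharp law for the gap itself as a function of $R$ at a fixed budget.

The affine form (1) is standard [8], [9]. Su, Xu and Yang [9] use it to bound the prediction error under early stopping, with a factor that grows with the number of local steps. Ju et al. [10] compute the parameter error in a Gaussian linear model.

Several of our tools are classical. Lemma 1 is the covariance penalty formula [11]. Lemma 2 is the monotonicity of matrix power means, see [12]. Lemma 4 extends to the whole spectrum a comparison of block sizes that Lok and Rebrova [13] prove for the convergence rate of sketch-and-project. The separation of large and small eigenvalues in Section V follows [14]. The ridge-type approximation of an expected projection in Appendix A goes back to [15].

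### C. Notations and Organization of the Paper

Section II states the results and Section III gives examples. Sections IV and V prove the two theorems. The remaining proofs are in the Appendix.

We write $\preceq$ for the Loewner order, $\|v\|_T^2=\langle v,Tv\rangle$, and $\operatorname{avg}$ for an arithmetic mean. A scalar added to an operator means a multiple of $I$. We put $\Sigma_k=\mathbb E_{\mu_k}[xx^*]$ and
$$f_R(p)=1-(1-p)^R .$$
Eigenvalues are listed in decreasing order. Under Assumption 2, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $\alpha$ and $\sigma$.

## II. Main Results

### A. Assumptions and Some Preliminaries

**Assumption 1.** Under each $\mu_k$, both $\|x\|$ and $y$ have finite second moments, and $\operatorname{Var}(y\mid x)=\sigma^2>0$. For gradient descent, $u/\eta$ is an integer and $\eta\|H\|\le1$ for every block. For One pass, $\eta\|\Sigma_k\|\le1$.

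The regression functions may be nonlinear and may differ between clients.

**Assumption 2.** At every client, $x\sim\mathcal N(0,\Sigma)$ in $\ell^2$, where $\Sigma=\operatorname{diag}(s_j)$, $s_j=j^{-\alpha}$ and $\alpha>1$. The label is $y=\langle x,w^\star\rangle+\varepsilon$, with $\|w^\star\|\le1$ and independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. The solver is gradient flow or the proximal step, and $n\le t\le\infty$.

Each local update is affine in the starting model. Denote its linear part by $A$, so that $A=a_u(H)$ in (1). Let $\Pi$ be the product over the rounds of the averaged linear parts.

**Lemma 1.** *Under Assumption 1, $\operatorname{gen}^\circ(R)=2\sigma^2\operatorname{df}(R)/N$, where*
$$\operatorname{df}(R)=\begin{cases}\mathbb E\operatorname{tr}f_R(\hat M),\quad \hat M=\operatorname{avg}_k(I-A_k),&\text{Reuse},\\ \operatorname{tr}f_R(M),\quad M=\operatorname{avg}_k\mathbb E(I-A_k),&\text{Split, One pass}.\end{cases}$$
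*Under Reuse the formula also holds conditionally on the inputs.*

*Proof.* Stack all the data as $(\mathbf X,\mathbf y)$. Given the inputs, $\overline W=G\mathbf y$ for a linear map $G$. The conditional gap is
$$\frac2N\sum_i\operatorname{Cov}\big(y_i,\langle x_i,\overline W\rangle\big)=\frac{2\sigma^2}N\operatorname{tr}(\mathbf XG).$$
If the labels were $\mathbf Xw$, every local update would fix $w$, and the output would be $w-\Pi w$. Hence
$$G\mathbf X=I-\Pi. \tag{2}$$
Under Reuse, $\Pi=(I-\hat M)^R$. In the other protocols the rounds are i.i.d., so $\mathbb E\Pi=(I-M)^R$. ∎

The covariances above depend only on the mean output given the data. Theorem 1 therefore also covers mini-batch SGD that samples with replacement from the block, since its mean output is that of gradient descent.

### B. Direction and Size of the Generalization Error

**Theorem 1.** *Let Assumption 1 hold and let $R<R'$.*

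*(i) Under Reuse, conditionally on any inputs,*
$$\operatorname{gen}^\circ(R)\le\operatorname{gen}^\circ(R')\le\frac{R'}R\operatorname{gen}^\circ(R).$$
*The first inequality is strict if $t<\infty$ and the clients' operators $H_k$ are not all equal.*

*(ii) Under One pass, $\operatorname{gen}^\circ(R)\le\operatorname{gen}^\circ(R')$, with equality if and only if $\Sigma_1=\dots=\Sigma_K$.*

*(iii) Under Split with $\mu_1=\dots=\mu_K$, we have $\operatorname{gen}^\circ(R')\le3\operatorname{gen}^\circ(R)$. If $t=\infty$ and $R$ divides $R'$, then*
$$\operatorname{gen}^\circ(R')\le\operatorname{gen}^\circ(R).$$

For the true error, define the effective dimension
$$D=\Big(\frac1{Rm^\alpha}+\frac1t\Big)^{-1/\alpha}\asymp\min\{mR^{1/\alpha},\,t^{1/\alpha}\}, \tag{3}$$
where $m=n$ under Reuse and $m=n/R$ under Split. Under Split, $D\le n$ always. Let
$$\mathcal E(R)=\sup_{\|w^\star\|\le1}\mathbb E\,\mathcal L(\overline W)-\sigma^2$$
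be the worst-case excess population risk.

**Theorem 2.** *Let Assumption 2 hold, and suppose $\min\{n^{1/\alpha},K\}\ge C_0\log(2N)$ for a sufficiently large $C_0=C_0(\alpha,\sigma)$.*

*(i) If $D\le N$, then under both Reuse and Split,*
$$\operatorname{gen}^\circ(R)\asymp\frac DN,\qquad \Big|\frac{\operatorname{gen}(R)}{\operatorname{gen}^\circ(R)}-1\Big|\lesssim\sqrt{\frac N{D^{2\alpha+1}}}+\begin{cases}\sqrt{D/N},&\text{Reuse},\\ \sqrt{n/(KD)},&\text{Split}.\end{cases}$$

*(ii) Under Reuse, $\mathcal E(R)\asymp D^{-\alpha}+D/N$ if $D\le N$, and $\mathcal E(R)\gtrsim1$ if $D>N$.*

*(iii) Under Split with $t=\infty$, $\mathcal E(R)\asymp D^{-\alpha}+1/K$.*

For example, let $t=\infty$ and let $K=n$ be large. Under Reuse, $\operatorname{gen}(R)\asymp R^{1/\alpha}/K$ uniformly over $R\le cK^\alpha$. Under Split, $\operatorname{gen}(R)\asymp R^{1/\alpha-1}/K$ uniformly over all divisors $R$ of $n$. For fixed $R$ we also obtain the constant.

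**Corollary 1.** *Let Assumption 2 hold with $t=\infty$, and fix $R$. Let $n\to\infty$ with $K/\log n\to\infty$ and $K=o(n^{2\alpha})$. Then*
$$\operatorname{gen}(R)\sim\frac{2\sigma^2}K\prod_{r=1}^{R-1}\Big(1+\frac1{\alpha r}\Big)\times\begin{cases}1,&\text{Reuse},\\ 1/R,&\text{Split}.\end{cases}$$
*The first expression is strictly increasing in $R$, and the second is strictly decreasing.*

### C. Effect of Communication Rounds $R$

Formula (3) explains the two directions. Once a client has fitted its block, further local steps do nothing. Averaging undoes most of that fit, so the next round can make progress again. This gives the factor $R^{1/\alpha}$. Under Split, the blocks also shrink by a factor $R$, and this effect is stronger.

Thus, under Reuse, $R$ acts as a stopping time even though the computation is fixed.

**Corollary 2.** *In the setting of Theorem 2, consider Reuse with $t\ge N^\alpha$ and $K\ge n^\alpha$. Up to constants, $\mathcal E$ is minimized at*
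$$R^\star=\big\lceil(K/n^\alpha)^{\alpha/(\alpha+1)}\big\rceil,\qquad\text{where}\quad\mathcal E(R^\star)\asymp N^{-\alpha/(\alpha+1)}.$$
*In contrast, $\mathcal E(1)\asymp n^{-\alpha}$, and $\mathcal E(R)\gtrsim1$ for all $R\ge K^\alpha$.*

*Proof.* For $R\le K^\alpha$ we have $D\asymp nR^{1/\alpha}$, and for $R\ge K^\alpha$ we have $D\gtrsim N$. The function $D^{-\alpha}+D/N$ is smallest at $D\asymp N^{1/(\alpha+1)}$. Apply Theorem 2(ii). ∎

The rate at $R^\star$ is the classical optimal rate for this spectrum with all $N$ samples pooled [17]. When $K=n^\gamma$ with $\gamma>\alpha$, both extremes lose a power of $N$.

For the algorithm of [1] on homogeneous data, communication has no first-order effect on the true error.

**Proposition 1.** *Consider One pass with $\mu_k=\mu$ for all $k$, where $\|x\|$ and $y$ have finite eighth moments. No noise model is assumed. For fixed $n,\eta,\mu$,*
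$$\operatorname{gen}(R)=g/K+O(K^{-3/2}),$$
*where neither $g$ nor the implied constant depends on $R$ or $K$.*

Under Reuse, monotonicity also holds for randomly timed communication, in a stronger form.

**Proposition 2.** *Let Assumption 1 hold, and consider Reuse with gradient flow and $t<\infty$. Suppose that averaging occurs at time $t$ and at $R-1$ independent uniform times in $[0,t]$. Given any inputs, with span of dimension $d$, there is a finite positive measure $\nu$ on $[0,1]$ such that for all $R\ge 1$,*
$$\operatorname{gen}^\circ(R)=\frac{2\sigma^2}N\Big(d-\int s^R\,d\nu(s)\Big).$$
*In particular, $\operatorname{gen}^\circ$ is non-decreasing and concave in $R$.*

## III. Examples

*Size of the effect.* Take $\alpha=2$ in Corollary 1. Going from one round to ten multiplies the true generalization error by about $3.52$ under Reuse, and by about $0.352$ under Split.

*Sharpness of Theorem 1(i).* Let the $N$ inputs be orthonormal and let $t=\infty$. Then $\hat M$ is $1/K$ times a projection of rank $N$, so
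$$\operatorname{gen}^\circ(R)=2\sigma^2\big(1-(1-1/K)^R\big).$$
As $K\to\infty$, this attains the factor $R'/R$.

*The true error needs further hypotheses.* Take Reuse with $n=1$, $t=\infty$, scalar $x\sim\operatorname{Bernoulli}(1/2)$ and $y=x$. Let $\hat q$ be the fraction of clients with $x=0$. Then $\operatorname{gen}(R)=\mathbb E[(\hat q-\frac12)\hat q^{2R}]$. This equals $1/(4K)$ at $R=1$ and tends to $2^{-K-1}$, which is smaller for $K\ge3$. The decrease persists under sufficiently small label noise.

## IV. Proof of Theorem 1

We repeatedly use Weyl's monotonicity principle. If $0\preceq S\preceq T$ are compact and $f$ is increasing with $f(0)=0$, then $\operatorname{tr}f(S)\le\operatorname{tr}f(T)$.

### A. Reuse and One Pass

**Lemma 2.** *Let $R<R'$ and $\theta=R/R'$. Suppose that $0\preceq A_k\preceq I$ and $0\preceq A_k'\preceq A_k^\theta$, with $I-A_k$ and $I-A_k'$ of trace class. Write $\bar A,\bar A'$ for the averages over $k$. Then*
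$$\operatorname{tr}f_R(I-\bar A)\le\operatorname{tr}f_{R'}(I-\bar A'),$$
*and the inequality is strict if the $A_k$ are not all equal.*

*Proof.* For some $c_\theta>0$ we have $a^\theta=c_\theta\int_0^\infty\frac a{a+s}s^{\theta-1}ds$. Put $F_{k,s}=(A_k-\bar A)(\bar A+s)^{-1}$. Applying the resolvent identity twice gives
$$\bar A^\theta-\operatorname{avg}_kA_k^\theta=c_\theta\int_0^\infty s^\theta\operatorname{avg}_k\big[F_{k,s}^*(A_k+s)^{-1}F_{k,s}\big]\,ds\succeq0 .$$
The integral is nonzero unless all $A_k$ are equal. So the eigenvalues of $I-\bar A'$ dominate those of $I-\bar A^\theta$. If the $A_k$ differ, the traces of these two operators differ, and some eigenvalue is strictly larger. Now apply the strictly increasing function $f_{R'}$ and use $f_{R'}(1-a^\theta)=f_R(1-a)$. ∎

Every solver satisfies $a_{\theta u}\le a_u^\theta$. For the proximal step this is Bernoulli's inequality, and in the other cases equality holds. Apply Lemma 2 with $A_k=a_{t/R}(H_k)$ and $A_k'=a_{t/R'}(H_k)$. This gives the first inequality of (i). Strictness follows because $a_u$ is injective when $u<\infty$.

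For the second inequality, both $\hat M$ and $f_R(p)/R=p\operatorname{avg}_{0\le r<R}(1-p)^r$ are non-increasing in $R$.

Under One pass, independence gives $\mathbb EA_k=(I-\eta\Sigma_k)^{n/R}$. Lemma 2, applied to these operators, gives strict increase when the $\Sigma_k$ differ. If they all equal $\Sigma$, then $\operatorname{df}(R)=\operatorname{tr}(I-(I-\eta\Sigma)^n)$ for every $R$. This proves (ii).

### B. Split with an Arbitrary Budget

Put $\gamma=t/n$. For a set $S$ of i.i.d. inputs, define
$$Y_S=\sum_{i\in S}x_ix_i^*,\qquad P_S=\gamma Y_S(I+\gamma Y_S)^{-1},\qquad \bar P_m=\mathbb EP_{[m]}.$$
When $\gamma=\infty$, $P_S$ is the orthogonal projection onto the span of these inputs. For $r\ge1$ let $\phi_r(p)=rp/(1+(r-1)p)$. Note that $\phi_r\circ\phi_{r'}=\phi_{rr'}$.

**Lemma 3.** *If $m\le m'$ and $r=m'/m$, then $\bar P_{m'}\succeq\phi_r(\bar P_m)$.*

*Proof.* The ridge regression formula gives
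$$\langle v,(I-P_S)v\rangle=\min_{b\in\mathbb R^S}\Big\|v-\sum_ib_ix_i\Big\|^2+\frac{\|b\|^2}\gamma. \tag{4}$$
Fix a deterministic vector $w$, and let $b^S$ be a minimizer in (4) for $w$ in place of $v$. Then $\sum_ib_i^Sx_i=P_Sw$ and $\|b^S\|^2/\gamma=\langle w,P_Sw\rangle-\|P_Sw\|^2$.

In (4) for the set $[m']$, use the trial vector $b=r\operatorname{avg}_Sb^S$, where $S$ runs over the $m$-subsets of $[m']$. Each index belongs to a fraction $1/r$ of these subsets. By Cauchy–Schwarz, $\|b\|^2\le r\operatorname{avg}_S\|b^S\|^2$.

The vector $\operatorname{avg}_SP_Sw$ is a U-statistic of order $m$ in $m'$ samples. By Hoeffding's variance bound [18], applied to each coordinate, its variance is at most $1/r$ times that of $P_{[m]}w$. Adding the two contributions, the terms $\mathbb E\|P_Sw\|^2$ cancel, and
$$\langle v,(I-\bar P_{m'})v\rangle\le\|v-r\bar P_mw\|^2+r\langle w,\bar P_mw\rangle-r\|\bar P_mw\|^2 .$$
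For $w=(I+(r-1)\bar P_m)^{-1}v$, the right side is $\|v\|^2-\langle v,\phi_r(\bar P_m)v\rangle$. ∎

Every solver satisfies
$$\frac{uh}{1+uh}\le1-a_u(h)\le\min\{1,uh\}\le\frac{2uh}{1+uh}. \tag{5}$$
Under Split, $uH=\gamma Y_S$. So the operator $M$ of Lemma 1 lies between $\bar P_{n/R}$ and $2\bar P_{n/R}$. We also have the scalar inequalities
$$\phi_R(p)\le f_R(p)\le\min\{1,Rp\},\qquad \min\{1,2Rp\}\le3\phi_R(p).$$
Lemma 3 with $r=R'/R$ now gives
$$\operatorname{df}(R)\ge\operatorname{tr}\phi_R(\bar P_{n/R})\ge\operatorname{tr}\phi_{R'}(\bar P_{n/R'})\ge\tfrac13\operatorname{df}(R').$$

### C. Split with Converged Local Training

Now $\gamma=\infty$ and $M=\bar P_{n/R}$.

**Lemma 4.** *Let $(\pi_i)$, $(\pi_i')$ and $(\pi_i'')$ be the eigenvalues of $\bar P_m$, $\bar P_{m'}$ and $\bar P_{m+m'}$. For every $j\ge0$,*
$$\sum_{i>j}\pi_i''\ge\sum_{i>j}\big(\pi_i+(1-\pi_i)\pi_i'\big).$$

*Proof.* Let $P$ and $P'$ be the projections for two independent blocks of sizes $m$ and $m'$, and let $P''$ be the projection for their union. Then
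$$I-P''=(I-P)(I-P'')(I-P)\preceq(I-P)(I-P')(I-P).$$
Set $\theta=\pi'_{j+1}$, and let $T\preceq\bar P_{m'}$ be obtained by capping the eigenvalues of $\bar P_{m'}$ at $\theta$. Taking expectations,
$$\bar P_{m+m'}\succeq\bar P_m+U,\qquad U=\mathbb E[(I-P)T(I-P)].$$
Since $I-P$ is a projection, $U\preceq\theta(I-\bar P_m)$ and $\operatorname{tr}U=\operatorname{tr}T-\operatorname{tr}(T\bar P_m)$.

Let $Q$ project onto the first $j$ eigenvectors of $\bar P_{m+m'}$. Taking the trace against $I-Q$ gives
$$\sum_{i>j}\pi_i''\ge\operatorname{tr}\bar P_m+\operatorname{tr}T-\operatorname{tr}(T\bar P_m)-\theta j-(1-\theta)\operatorname{tr}(Q\bar P_m).$$
Here $\operatorname{tr}T=\theta j+\sum_{i>j}\pi_i'$. By von Neumann's trace inequality,
$$\operatorname{tr}(Q\bar P_m)\le\sum_{i\le j}\pi_i,\qquad\operatorname{tr}(T\bar P_m)\le\theta\sum_{i\le j}\pi_i+\sum_{i>j}\pi_i\pi_i'.$$
Substitution proves the lemma. ∎

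We use the following consequence of summation by parts. If all tail sums of a summable sequence are nonnegative, they stay nonnegative after the sequence is multiplied by bounded, nonnegative, non-decreasing weights.

Let $m=n/R'$, and let $(\pi_i^{(l)})$ be the eigenvalues of $\bar P_{lm}$, with $\pi_i=\pi_i^{(1)}$. Apply Lemma 4 with $m'=(l-1)m$ and use the weights $1-\pi_i$. Induction on $l$ gives
$$\sum_{i>j}\pi_i^{(l)}\ge\sum_{i>j}f_l(\pi_i)\qquad\text{for all }j\ge 0 .$$
Take $l=R'/R$. Since $f_R$ is concave and $f_R\circ f_l=f_{R'}$,
$$\operatorname{df}(R)-\operatorname{df}(R')\ge\sum_if_R'(\pi_i^{(l)})\big(\pi_i^{(l)}-f_l(\pi_i)\big)\ge0 .$$
The last step uses the non-decreasing weights $f_R'(\pi_i^{(l)})$. This completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

Let $\delta_j$ be the $j$-th basis vector. Put
$$e=\overline W-w^\star,\qquad\hat H=\mathbf X^*\mathbf X/N,\qquad\kappa=m^{-\alpha}+R/t,\qquad\rho=\kappa/R=D^{-\alpha},$$
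$$\Omega=\Sigma+\rho,\qquad\Lambda=\operatorname{diag}(\min\{s_j,\kappa\}).$$
In both protocols $D\ge(n/2)^{1/\alpha}$, so $D\gtrsim C_0\log(2N)$.

The population risk is $\sigma^2+\|e\|_\Sigma^2$, and the risk on fresh labels is $\sigma^2+\|e\|^2_{\hat H}$. Hence
$$\operatorname{gen}(R)=\operatorname{gen}^\circ(R)+\mathbb E\langle e,(\Sigma-\hat H)e\rangle. \tag{6}$$

We use two published facts.

**(G1)** [19] Let $\hat T$ be the sample covariance of $b$ independent $\mathcal N(0,T)$ vectors. For $z\ge1$ put $q=\operatorname{tr}T+z\|T\|$. With probability at least $1-\exp(-z)$,
$$\|\hat T-T\|\lesssim\sqrt{\|T\|q/b}+q/b .$$

**(G2)** [20, Prop. 10.4] If $b\ge\max\{2a,100\}$ and $z\ge1$, the least singular value of a standard Gaussian $a\times b$ matrix is below $\sqrt b/(6z)$ with probability at most $z^{-b/2}$.

### A. A Single Block

Call a random variable $\chi\ge1$ *$b$-tame* if $\mathbb E\chi^8\le C$ and $\mathbb P(\chi>C)\le C\exp(-b)$.

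**Lemma 5.** *For a block $X$ of $b$ inputs there is a $b$-tame $\chi$ such that*
$$\Sigma\preceq\chi\,(X^*X/b+b^{-\alpha}),\qquad XX^*\succeq b^{1-\alpha}/\chi .$$

*Proof.* The columns of $X$ are $\sqrt{s_j}\,z_j$, with independent standard Gaussian $z_j\in\mathbb R^b$. Let $Z_J=(z_1,\dots,z_J)$. The second bound follows from $XX^*\succeq s_JZ_JZ_J^\top$ and (G2), with $J=100b$.

The first bound is trivial if $b<100$. Otherwise take $J=\lfloor b/2\rfloor$, and split $v=v'+v''$ and $X=(X',X'')$ after coordinate $J$. Then
$$\|v'\|_\Sigma\le\frac{\|Xv\|+\|X''\|\,\|v\|}{s_{\min}(Z_J)},\qquad\|v''\|_\Sigma^2\lesssim b^{-\alpha}\|v\|^2 .$$
By (G1), $\|X''\|^2\lesssim b^{1-\alpha}(1+z/b)$ with probability at least $1-\exp(-z)$. So both $\|X''\|^2/b^{1-\alpha}$ and, by (G2), $b/s_{\min}(Z_J)^2$ have bounded sixteenth moments and exceed a constant with probability at most $\exp(-b)$. The claim follows. ∎

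Apply the lemma to a local block, so $b=m$, and let $C_1$ be the constant of tameness. Put $\Gamma=XX^*$ and $\Psi=\psi_u(\Gamma/m)/m$. The local update maps an error $v$ to $Av+\zeta$, where
$$A=I-X^*\Psi X,\qquad\zeta=X^*\Psi\varepsilon .$$
By (5), $\Psi$ lies between $(\Gamma+m/u)^{-1}$ and twice that matrix. Also $\Gamma\Psi\preceq I$ and $A\preceq\kappa(H+\kappa)^{-1}$. Lemma 5 gives $\Sigma+\kappa\preceq2\chi(H+\kappa)$ and $\Gamma+m/u\succeq m\kappa/\chi$. Therefore
$$\|\Psi\|\le\frac{2\chi}{m\kappa},\qquad\big\|(\Sigma+\kappa)^{1/2}A^{1/2}\big\|^2\le2\chi\kappa, \tag{7}$$
$$\Psi X(\Sigma+\kappa)X^*\Psi\preceq2\chi\Psi(\Gamma^2/m+\kappa\Gamma)\Psi\preceq\frac{C\chi^2}m\,\Gamma\Psi. \tag{8}$$

Fix $L=\max\{4C_1,2^\alpha\}$. Call $j$ a *head* index if $s_j>L\kappa$, and a *tail* index otherwise. There are fewer than $m/2$ head indices. From now on, $v=v'+v''$ and $X=(X',X'')$ denote this splitting. By (7),
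$$\langle v',Av'\rangle\le\frac{\chi}{2C_1}\|v'\|^2. \tag{9}$$

The tail covariance has norm $\lesssim\kappa$ and trace $\lesssim m\kappa$. By (G1), $\chi'=1+\|X''\|^2/(m\kappa)$ is $m$-tame. Let the rows of $O$ be an orthonormal basis of the orthogonal complement of the head columns, chosen as a function of $X'$. Then
$$\Psi\succeq(X'X'^*+\chi'm\kappa)^{-1}\succeq\frac{O^\top O}{\chi'm\kappa}. \tag{10}$$

Changing the sign of a column does not change the law of $X$. So $M=\mathbb E(I-A)$ is diagonal, with entries $p_j=s_j\mathbb E\langle z_j,\Psi z_j\rangle$. We claim that
$$p_j\asymp\min\{1,s_j/\kappa\},\qquad s_j(1-p_j)\lesssim\kappa,\qquad p_j\ge\tfrac12\ \text{ on the head}. \tag{11}$$
The upper bounds follow from (7), and the head bound from (9). For a tail index, $z_j$ is independent of $O$, so
$$\mathbb E\big[\|Oz_j\|^2/\chi'\big]\ge(\mathbb E\|Oz_j\|)^2/\mathbb E\chi'\gtrsim m .$$
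Now (10) gives the remaining lower bound. In particular $\kappa M\asymp\Lambda$, and
$$\operatorname{tr}f_R(M)\asymp\sum_j\min\{1,(D/j)^\alpha\}\asymp D. \tag{12}$$

### B. Reuse

Put $\omega=N^{-\alpha}$ and $\hat B=I-\hat M$. The rows of the matrices $O_kX_k''$ form at least $N/2$ independent Gaussian vectors with the tail covariance. Let $\mathcal G$ be the event that the following hold:

- $\chi_k\le C_1$ and $\chi_k'\le C$ for all $k$;
- $\|v''\|_\Sigma^2\le C\big(N^{-1}\sum_k\|O_kX_kv''\|^2+\omega\|v''\|^2\big)$ for all tail vectors $v''$;
- $\hat H\preceq C(\Sigma+\omega)$.

For the second item, apply Lemma 5 to the rows just described, with independent head coordinates appended. For the third, apply (G1) to $T=\Sigma(\Sigma+\omega)^{-1}$ with $z=N$. The event $\mathcal G$ depends only on the inputs, and $\mathbb P(\mathcal G^c)\lesssim K\exp(-n)$.

**Lemma 6.** *On $\mathcal G$, for all $v$,*
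$$\|v\|_\Lambda^2+\|\hat Bv\|_\Sigma^2\lesssim\kappa\|v\|_{\hat M}^2+\omega\|v\|^2 .$$

*Proof.* Denote the right side by $F$. Since $O_kX_kv=O_kX_kv''$, (10) and the definition of $\mathcal G$ give $\|v''\|_\Sigma^2\lesssim F$. Hence also $\|v''\|_{\hat H}^2\lesssim F$.

By (7), $\kappa\hat M\preceq C\hat H$. With (9), this gives
$$\kappa\|v'\|^2\le2\kappa\|v'\|^2_{\hat M}\le4\kappa\|v\|_{\hat M}^2+4\kappa\|v''\|_{\hat M}^2\lesssim F .$$
So $\|v\|_\Lambda^2\lesssim F$.

Finally, write $\hat Bv=\hat Bv'+v''-\hat Mv''$. By convexity, (7) gives $\|\hat Bv'\|^2_\Sigma\lesssim\kappa\|v'\|^2$, and (8) gives $\|\hat Mv''\|_\Sigma^2\lesssim\|v''\|^2_{\hat H}$. ∎

*Degrees of freedom.* By concavity, $\mathbb Ef_R(\hat M)_{jj}\le f_R(p_j)$. So (12) gives $\operatorname{df}(R)\lesssim D$.

For the converse, let $D_0=\min\{D,N\}$ and $R_0=\kappa D_0^\alpha\le R$. We show that
$$\mathbb Ef_R(\hat M)_{jj}\gtrsim1\qquad\text{for }j\le cD_0. \tag{13}$$
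Since $\omega\le\kappa/R_0$, Lemma 6 gives $\Lambda\preceq C(\kappa/R_0)(I+R_0\hat M)$ on $\mathcal G$. On that event,
$$(\hat B^R)_{jj}\le\big((I+R_0\hat M)^{-1}\big)_{jj}\le\frac{C\kappa}{R_0\Lambda_{jj}}=C\max\{1/R_0,(j/D_0)^\alpha\}.$$
This proves (13) if $R_0\ge2C$. If $R_0<2C$, then $s_j/\kappa\gtrsim1$ for $j\le D_0$. In that case (13) follows from $f_R(\hat M)\succeq\hat M$ and (11). Thus $\operatorname{df}(R)\asymp D$ when $D\le N$.

*Upper bound on the error.* Suppose $D\le N$, so that $\omega\le\rho$. On $\mathcal G$, Lemma 6 gives
$$\|\hat Bv\|_\Omega^2\lesssim\kappa\|v\|^2_{\hat M+1/R}. \tag{14}$$
Put $\bar\zeta=\operatorname{avg}_k\zeta_k$ and $h(p)=\sum_{r=0}^{R-2}(1-p)^r$. Then
$$e=-\hat B^Rw^\star+\bar\zeta+\hat Bh(\hat M)\bar\zeta .$$
We bound the squared $\Omega$-norm of each term on $\mathcal G$, in expectation over the noise.

By (14), the first is at most $C\kappa\max_{0\le p\le1}(p+1/R)(1-p)^{2R-2}\lesssim\rho$. By (8), the second is at most $C\operatorname{tr}\hat M/N$.

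For the third, (7) gives $\operatorname{Cov}(\bar\zeta\mid\mathbf X)\preceq C\hat M/(N\kappa)$. Also $(p+1/R)h(p)\le2$ and $ph(p)\le f_R(p)$. So (14) bounds this term by $C\operatorname{tr}f_R(\hat M)/N$. Altogether,
$$\mathbb E\big[\|e\|_\Omega^2\mathbf 1_{\mathcal G}\big]\lesssim D^{-\alpha}+D/N. \tag{15}$$

### C. Split

Here $\operatorname{df}(R)\asymp D$ is exactly (12). Let $B=I-M$, and let $e_r$ be the server's error after round $r$. Then $\mathbb Ee_r=-B^rw^\star$. Put $\Delta_r=\mathbb E\|e_r-\mathbb Ee_r\|^2_\Omega$.

The increments $e_r-Be_{r-1}$ are martingale differences, and each is an average of $K$ conditionally independent terms. With $(A,\zeta)$ taken from an independent block,
$$\Delta_r=\frac1K\sum_{i=0}^{r-1}\Big(\mathbb E\|B^i\zeta\|_\Omega^2+\mathbb E\|B^i(A-B)e_{r-1-i}\|_\Omega^2\Big). \tag{16}$$

*Noise terms.* We have $\mathbb E\langle\zeta,\delta_j\rangle^2=\sigma^2s_j\mathbb E\|\Psi z_j\|^2\lesssim p_j^2/(ms_j)$. This follows from (8) on the head and from (7) on the tail. Since $\sum_{i<R}(1-p_j)^{2i}\le\min\{R,1/p_j\}$,
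$$\sum_{i<R}\mathbb E\|B^i\zeta\|_\Omega^2\lesssim\frac1m\sum_j\Big(p_j+\frac{\kappa p_j^2}{s_j}\Big)\lesssim\frac{\operatorname{tr}M}m\le1 .$$

*Design terms.* For fixed $v$ and $0\le i<R$, we claim that
$$\mathbb E\|B^i(A-B)v\|_\Omega^2\lesssim\frac{\|v\|_\Lambda^2}{i+1}. \tag{17}$$
By (11), $B^i\Omega B^i\preceq C\kappa/i$ for $1\le i\le R$. Moreover,
$$\mathbb E\|(A-B)v\|^2\le\mathbb E\|(I-A)v\|^2\le\|v\|_M^2 .$$
This proves (17) for $i\ge1$.

For $i=0$, note that $(A-B)v$ is the centered version of $Av'-X^*\Psi Xv''$. By (7) and (8), the left side of (17) is at most
$$C\kappa\|v'\|^2+C\,\mathbb E\big[\chi^2\|Xv''\|^2\big]/m\lesssim\|v\|_\Lambda^2 .$$

Now $\mathbb E\|e_r\|_\Lambda^2\lesssim\kappa/(r+1)+\Delta_r$. Also $\kappa\le2$, because $R\le n\le t$. Since $\sum_{i<r}[(i+1)(r-i)]^{-1}\le2$, (16) yields
$$\Delta_r\le\frac CK\Big(1+(1+\log R)\max_{i<r}\Delta_i\Big).$$
We have $\Delta_0=0$ and $K\ge C_0\log(2N)$, so induction gives $\Delta_r\le2C/K$. Therefore
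$$\mathbb E\|e\|_\Omega^2=\|B^Rw^\star\|^2_\Omega+\Delta_R\lesssim D^{-\alpha}+1/K. \tag{18}$$

### D. Completion of the Proof

Let $D\le N$. Apply (G1) with $T=\Sigma\Omega^{-1}$, which has trace $\lesssim D$, and with $z=D$. Outside an event of probability $\exp(-D)$,
$$|\langle v,(\Sigma-\hat H)v\rangle|\lesssim\sqrt{D/N}\,\|v\|_\Omega^2\qquad\text{for all }v. \tag{19}$$

The exceptional events are negligible. Indeed, $\|\zeta\|\le2\chi\|X\|\|\varepsilon\|/(m\kappa)$ has $L^4$ norm $\lesssim1/\kappa$. All linear parts are contractions, so $\|e\|$ has $L^4$ norm $\lesssim1+R/\kappa\lesssim N^\alpha$. Also $\|\hat H\|$ has bounded $L^4$ norm. By Hölder's inequality, an event of probability $q$ contributes at most $CN^{2\alpha}q^{1/4}$ to the last term of (6) and to $\mathbb E\|e\|_\Sigma^2$. For $q\lesssim\exp(-D)+K\exp(-n)$ and large $C_0$, this is $O(N^{-2})$.

Combine (6) and (19) with (15) or (18), and divide by $\operatorname{gen}^\circ(R)\asymp D/N$. This proves (i). The upper bounds in (ii) and (iii) follow from (15) and (18).

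For the lower bounds, write $e=-\Pi w^\star+G\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ stacks all the noise variables.

*Bias.* Take $w^\star=\delta_j$ with $j=\lceil CD\rceil$. In both protocols, $\mathbb E\Pi_{jj}\ge1-Rp_j\ge\frac12$ for large $C$. Thus $\mathcal E(R)\ge s_j/4\gtrsim D^{-\alpha}$.

*Variance under Reuse.* By (2), $f_R(\hat M)_{jj}=\langle G^*\delta_j,\mathbf X\delta_j\rangle$. Also $\mathbb E\|\mathbf X\delta_j\|^2=Ns_j$. Cauchy–Schwarz and (13) give, for every value of $D$,
$$\mathbb E\|e\|_\Sigma^2\ge\sigma^2\sum_js_j\mathbb E\|G^*\delta_j\|^2\ge\frac{\sigma^2}N\sum_j\big(\mathbb Ef_R(\hat M)_{jj}\big)^2\gtrsim\frac{\min\{D,N\}}N .$$

*Variance under Split.* The noise of the last round contributes $\mathbb E\|\zeta\|^2_\Sigma/K$. The same Cauchy–Schwarz step, applied to one block, bounds this below by $\sigma^2\sum_jp_j^2/(mK)$. When $t=\infty$, (11) gives $p_j\gtrsim1$ for $j\le m$. The contribution is therefore $\gtrsim1/K$. ∎

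## Appendix: Deferred Proofs

### A. Proof of Corollary 1

Here $D\asymp n$, so Theorem 2(i) gives $\operatorname{gen}(R)\sim\operatorname{gen}^\circ(R)$.

Under Reuse, $\hat M$ is an average of $K$ independent projections of rank $n$. In the expansion of $\mathbb E\operatorname{tr}\hat M^l$, each term with distinct clients equals $\operatorname{tr}M^l$. The other terms form a fraction at most $l^2/K$ of the total, and each has absolute value at most $n$. So in both protocols, $\operatorname{df}(R)=\operatorname{tr}f_R(M)+o(m)$.

Let $P=X^*\Gamma^{-1}X$, and define
$$\Gamma_j=\Gamma-s_jz_jz_j^\top,\qquad\theta_j=z_j^\top\Gamma_j^{-1}z_j,\qquad\theta=\operatorname{tr}\Gamma^{-1},\qquad g_j(v)=\frac{s_jv}{1+s_jv}.$$
The Sherman–Morrison formula gives $P_{jj}=g_j(\theta_j)$.

The proof of Lemma 5 applies with one column removed, so $\mathbb E\|\Gamma_j^{-1}\|\lesssim m^{\alpha-1}$. Given $\Gamma_j$, the variable $\theta_j$ has mean $\operatorname{tr}\Gamma_j^{-1}$ and standard deviation at most $\sqrt{2m}\,\|\Gamma_j^{-1}\|$. Eigenvalue interlacing gives $|\operatorname{tr}\Gamma_j^{-1}-\theta|\le\|\Gamma_j^{-1}\|$. Hence $\mathbb E|\theta_j-\theta|\lesssim m^{\alpha-1/2}$, and
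$$\sum_j\mathbb E|P_{jj}-g_j(\theta)|\lesssim\sum_j\min\{1,s_jm^{\alpha-1/2}\}\lesssim m^{1-1/(2\alpha)}.$$

Define $\bar\theta$ by $\sum_jg_j(\bar\theta)=m$. The differences $g_j(\theta)-g_j(\bar\theta)$ all have the same sign, and $\sum_jP_{jj}=m$. Therefore
$$\sum_j|g_j(\theta)-g_j(\bar\theta)|\le\sum_j|g_j(\theta)-P_{jj}| .$$
It follows that $\sum_j|p_j-g_j(\bar\theta)|=o(m)$. Since $f_R$ is $R$-Lipschitz, comparing a monotone sum with an integral gives
$$\operatorname{tr}f_R(M)=\bar\theta^{1/\alpha}I_R+o(m),$$
where, with $\mathrm B$ the Beta function,
$$I_R=\int_0^\infty\big(1-(1+v^{-\alpha})^{-R}\big)\,dv=R\,\mathrm B\big(1-\tfrac1\alpha,\,R+\tfrac1\alpha\big).$$
The same comparison gives $m=\bar\theta^{1/\alpha}I_1+O(1)$. Thus $\operatorname{df}(R)\sim mI_R/I_1$. Since $I_{r+1}/I_r=1+1/(\alpha r)$, Lemma 1 completes the proof. ∎

### B. Proof of Proposition 1

Let $\Sigma=\mathbb E[xx^*]$, $b=\mathbb E[yx]$ and $B=I-\eta\Sigma$. Define
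$$\xi(z,w)=(\Sigma-xx^*)w+yx-b .$$
This is affine in $w$ and has mean zero for fixed $w$. A local step maps $w$ to $Bw+\eta b+\eta\xi(z,w)$.

Let $W_{k,i-1}$ be the model of client $k$ just before it uses its $i$-th sample $Z_{k,i}$. Whatever $R$ is, $\mathbb EW_{k,i-1}=w_{i-1}$, where $w_0=0$ and $w_i=Bw_{i-1}+\eta b$. Aggregation preserves the average over clients, so
$$\overline W=w_n+V,\qquad V=\frac\eta K\sum_{k,i}B^{n-i}\xi(Z_{k,i},W_{k,i-1}).$$
Expanding the quadratic function $\mathcal L-\hat{\mathcal L}$ around the deterministic point $w_n$ gives
$$\operatorname{gen}(R)=\frac2N\sum_{k,i}\mathbb E\langle V,\xi(Z_{k,i},w_n)\rangle+\mathbb E\langle V,(\Sigma-\hat H)V\rangle .$$
The $(k,i)$ summand of $V$ has mean zero given all the other samples. So only matching indices contribute to the first term, which equals
$$\frac{2\eta}{nK}\sum_{i=1}^n\mathbb E_{Z\sim\mu}\big\langle B^{n-i}\xi(Z,w_{i-1}),\,\xi(Z,w_n)\big\rangle=:\frac gK .$$

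By induction on $i$, the local models have $L^4$ norms bounded independently of $K$ and $R$. Burkholder's inequality for Hilbert-valued martingales then gives $(\mathbb E\|V\|^4)^{1/2}=O(1/K)$. Also $(\mathbb E\|\Sigma-\hat H\|^2)^{1/2}=O(K^{-1/2})$. By Cauchy–Schwarz, the second term is $O(K^{-3/2})$. ∎

### C. Proof of Proposition 2

Work on the span of the inputs. The proof of Lemma 1 applies to any schedule and gives $\operatorname{gen}^\circ(R)=2\sigma^2(d-\mathbb E\operatorname{tr}\Pi_R)/N$. Here $\Pi_R$ denotes $\Pi$ for $R$ rounds, and the expectation is over the schedule.

On $\mathbb R^{Kd}$, let $\mathbf H=\operatorname{diag}(H_1,\dots,H_K)$. Let $P$ be the orthogonal projection that replaces each of the $K$ components by their average. If the rounds have lengths $\tau_1,\dots,\tau_R$, then
$$\operatorname{tr}\Pi_R=\operatorname{tr}\big(P\exp(-\tau_R\mathbf H)P\cdots P\exp(-\tau_1\mathbf H)\big).$$
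The lengths are uniformly distributed on a simplex. The Dyson expansion of $\exp(-t\mathbf H+zP)$ therefore gives
$$\sum_{R\ge1}\frac{z^{R-1}}{(R-1)!}\,\mathbb E\operatorname{tr}\Pi_R=\operatorname{tr}\big(P\exp(-t\mathbf H+zP)\big)=\frac d{dz}\operatorname{tr}\exp(-t\mathbf H+zP).$$

Stahl's theorem [16] states that for Hermitian matrices $S$ and $T\succeq0$,
$$\operatorname{tr}\exp(S+zT)=\int\exp(zs)\,d\nu(s)$$
for a finite positive measure $\nu$ supported between the extreme eigenvalues of $T$. Apply it with $S=-t\mathbf H$ and $T=P$. Comparing coefficients gives $\mathbb E\operatorname{tr}\Pi_R=\int s^R\,d\nu(s)$. ∎
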